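\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\title[Resolving rapid radiations]{Sequence length bounds for resolving an arbitrary rapid radiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fischer and Steel showed that, at the best substitution rate, order $p^2$ sites are necessary and sufficient to resolve a four-taxon tree whose terminal edges are $p$ times as long as its interior edge. Real radiations involve many taxa and many short edges. We determine their sequence length requirement under the symmetric two-state model. Let $I_e$ be the mean square of the posterior probability that a site changes state across the interior edge $e$. For every binary tree of bounded diameter, with any number of taxa, any shape and no lower bound on its branch lengths, the number of sites required is $\max_e 1/I_e$, up to logarithmic factors. The proof rests on two facts. First, up to a constant independent of the number of taxa, no incorrect tree is harder to reject than one obtained by collapsing a single edge. Second, almost all of the information about an edge of small length $x$ is carried by $(\log(1/x))^{1+o(1)}$ taxa. As an application, the $p^2$ law becomes $p^{s/(s-1)}$ when the smaller side of the edge contains $s$ lineages of the radiation.
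\end{abstract}

\maketitle

\section{Introduction}

The branching order of a group of species is usually estimated from aligned sequences whose sites are assumed to have evolved independently on an unknown tree. Enough sites will reveal the tree, but how many are enough depends heavily on the tree itself. The most troublesome cases are ancient rapid radiations, in which several lineages separated in quick succession and then evolved apart for a long time. Few sites change on the short edges, and later changes obscure those that did.

Fischer and Steel \cite{FS} analysed the smallest example: four taxa, with terminal edges $p$ times as long as the interior edge. At the best substitution rate, order $p^2$ two-state sites are necessary and sufficient, whereas order $p$ homoplasy-free characters suffice. Other four-taxon problems are treated in \cite{MS, SL, SS}. Martyn and Steel \cite[Section 4.3]{MS} raised the problem of obtaining tight bounds when the four taxa are replaced by subtrees. This is one form of the long debate over whether to add taxa or sites (see e.g.\ \cite{Gol, Gray, TL}).

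A second body of work concerns trees with a large number $n$ of taxa. If every interior edge has length at least $f$ and the diameter is bounded, then order $f^{-2}\log n$ sites suffice \cite{ESSW}, and there are methods that contract any edge which is too short for the data \cite{DMR2, GMS}. Logarithmic growth in $n$ persists on deep trees whose branch lengths lie between a positive constant and a critical value \cite{DMR, MHR, Mos, RS}. These are guarantees for classes of trees, and the factor $f^{-2}$ is correct for the worst members of the class \cite{SS}. They do not tell us what a given tree requires, which can be as little as about $1/f$. The distinction matters, since $f$ must tend to zero as more taxa are sampled within a tree of fixed diameter.

Here we determine the requirement tree by tree, for the model used in \cite{FS}. Let $I_e$ be the mean square of the posterior probability that a site changes state across $e$, and let $I$ be the least value of $I_e$ over the interior edges. For every binary tree of diameter at most $\Delta$, and for small $\delta>0$, the number $k$ of sites needed to resolve the tree at a fixed level of confidence satisfies
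\begin{equation}\label{main}
\frac{c}{I}\ \leq\ k\ \leq\ \frac{C}{I}\,\Big(\log\frac1I\Big)^{1+\delta}\log\frac nI .
\end{equation}
The constants depend only on $\Delta$, $\delta$ and the confidence level. We assume no molecular clock, and allow arbitrarily many adjacent edges to be arbitrarily short. The lower bound holds even for a method that knows everything about the tree except whether one edge is present. The upper bound is attained by a method that knows nothing about the tree. The same bounds, with $I_e$ in place of $I$, apply to a single divergence among four known clades.

The upper bound comes from two structural results. The first says that the Hellinger distance from a tree to the set of \emph{all} trees with other topologies is, up to a constant, its distance to the nearest tree obtained by collapsing one edge. The second says that little more than logarithmically many taxa carry nearly all of the information about any one edge. We then return to relative branch lengths and show that the $p^2$ law is the case $s=2$ of a $p^{s/(s-1)}$ law, in which $s$ is the number of taxa on the smaller side of the edge. Taxon sampling can therefore bring two-state characters close to the order $p$ performance of homoplasy-free ones.

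Our arguments use the low rank of the pattern distribution across an edge \cite{AR, CF}, a contraction property of the Bhattacharyya coefficient that was exploited in \cite{ACGP}, and the classical control of likelihood ratios by Hellinger distance (see \cite{WS}). The forms that we need are proved below.

\section{Preliminaries}

Let $\T$ be an unrooted binary tree with a set $X$ of $n\geq4$ leaves, in which each edge $e$ has a \emph{branch length} $0<x_e<\infty$. Its \emph{diameter} is the greatest total length of a path. A \emph{clade} is the set of leaves on one side of an edge, so $\T$ has $4n-6$ clades. Deleting an interior vertex $u$ divides $X$ into three clades, the \emph{branches} at $u$. The tree induced on $Y\subseteq X$ is written $\T|Y$.

Sites evolve i.i.d.\ under the symmetric two-state (Cavender--Farris--Neyman) model. At each site, every vertex $w$ has a uniformly distributed state $\sigma_w\in\{-1,+1\}$, and the state changes across the edges independently, with probabilities
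$$\tau_e=\tfrac12(1-\theta_e),\qquad \theta_e=\exp(-2x_e).$$
Thus $\EE[\sigma_w\sigma_{w'}]$ is the product of the $\theta_e$ along the path from $w$ to $w'$. We write $\chi$ for the \emph{pattern} of states at the leaves, $\chi_Y$ for its restriction to $Y$, and $P$, $P_Y$ for their distributions. The mean of a function $F$ under $P$ is $P(F)$.

For a vertex $w$ and a set $Y$ of leaves, $M=\EE[\sigma_w\mid\chi_Y]$ is an odd function of $\chi_Y$, and Bayes' rule gives
\begin{equation}\label{bayes}
\PP(\chi_Y\mid\sigma_w)=\PP(\chi_Y)(1+M\sigma_w).
\end{equation}
We use two familiar monotonicity properties. First, $M$ is non-decreasing in each leaf state, since it is built from the maps $M\mapsto\theta_eM$ and $(M_1,M_2)\mapsto(M_1+M_2)/(1+M_1M_2)$. Second, the states in a branch at $u$ given $\sigma_u=+1$ can be coupled so as to dominate those given $\sigma_u=-1$. To see this, let each edge copy its input with probability $\theta_e$ and otherwise draw a fresh state.

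The \emph{Hellinger distance} $d=d_H(P,P')$ is defined by $d^2=\sum(\sqrt P-\sqrt{P'})^2$. It satisfies
\begin{equation}\label{hell1}
\|P-P'\|_1\leq 2d,\qquad d^2\leq\sum\frac{(P-P')^2}{P},
\end{equation}
and the squared distance between the distributions of $k$ independent sites is at most $kd^2$. Since $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{hell2}
|P'(F)-P(F)|\leq 2d\sqrt{P(F^2)}+d^2\|F\|_\infty .
\end{equation}

For an interior edge $e=uv$, let $H_e$ be the event $\sigma_u\neq\sigma_v$ and put $\pi_e=\PP(H_e\mid\chi)$. The \emph{information} of $e$ is
\begin{equation}\label{info}
I_e=\EE[\pi_e^2]=\tau_e\cdot\EE[\pi_e\mid H_e],
\end{equation}
and $I(\T)$ is the least information of an interior edge. In words, $I_e$ is the probability that a site changes across $e$ and that a history drawn from the posterior distribution also places a change there. We have $\tau_e^2\leq I_e\leq\tau_e$. For any event $\mathcal A$ determined by $\chi$, the Cauchy--Schwarz inequality gives
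\begin{equation}\label{event}
I_e\geq \PP(\mathcal A\cap H_e)^2/\PP(\mathcal A).
\end{equation}
We define $I_e(Y)$ in the same way, with $\chi_Y$ in place of $\chi$. By Jensen's inequality, it is non-decreasing in $Y$.

A bound for an individual tree has to exclude methods that simply guess that tree. Fix $\epsilon\in(0,\frac12)$, and allow a method either to return a topology or to decline. We call it \emph{reliable} if, on every binary tree with positive branch lengths, it returns an incorrect topology with probability at most $\epsilon$. It \emph{resolves} $\T$ if, on $\T$, it returns the correct topology with probability at least $1-\epsilon$.

We also consider the problem of \emph{resolving an edge} $e$. Here the method is told the four clades that surround $e$, and must decide how they are paired. It is not told their internal topologies or any branch lengths, and reliability refers to all binary trees in which these four sets are clades.

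Two questions now arise: (i) how many sites does a reliable method need for a given tree or edge, and (ii) how many of the taxa contribute? The answers will be (i) about $1/I(\T)$ or $1/I_e$, and (ii) at most about $\log(1/\tau_e)$ for each edge.

\section{Lower bounds}

We begin with the easier half of (\ref{main}), which needs no assumption on the diameter.

\begin{theorem}\label{lower}
Let $e$ be an interior edge of a binary tree $\T$. Any reliable method that resolves $\T$, or resolves $e$, from $k$ sites has
$$k\geq\frac{(1-2\epsilon)^2}{4I_e}.$$
\end{theorem}

As in \cite{MS, SL}, we compare $\T$ with a polytomy. Let $P_0$ be the pattern distribution when $x_e$ is set to zero and all other lengths are unchanged.

\begin{lemma}\label{collapse}
$d_H^2(P,P_0)\leq 4I_e$.
\end{lemma}
\begin{proof}
The distribution $P_0$ is that of $\chi$ given that $H_e$ fails, so $P_0/P=(1-\pi_e)/(1-\tau_e)$. By (\ref{hell1}), $d_H^2(P,P_0)\leq {\rm Var}(\pi_e)/(1-\tau_e)^2\leq4I_e$.
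\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Pair the four clades around $e$ differently, and let the length of the new edge tend to zero. The pattern distributions converge to $P_0$. By reliability, the answer that is correct for $\T$ therefore has probability at most $\epsilon$ under $P_0$. It has probability at least $1-\epsilon$ under $P$. Applying (\ref{hell1}) to $k$ sites gives
\begin{equation}\label{twopoint}
1-2\epsilon\leq\sqrt k\,d_H(P,P_0),
\end{equation}
and Lemma~\ref{collapse} finishes the proof.
\end{proof}

\section{The nearest incorrect tree}

An incorrect tree may rearrange the taxa anywhere and adjust all $2n-3$ of its branch lengths in order to imitate $\T$. We show that this freedom is worth only a constant factor.

Say that $\T$ has \emph{accuracy} $\beta\in(0,1]$ if, for every interior vertex $u$ and every branch $K$ at $u$, there is an odd function $g_K$ of $\chi_K$ with $|g_K|\leq1$ and $\EE[g_K\sigma_u]\geq\beta$. After scaling $g_K$ we may assume that
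$$\EE[g_K\mid\sigma_u]=\beta\sigma_u .$$
Using the state of a single leaf shows that a tree of diameter at most $\Delta$ has accuracy $\exp(-2\Delta)$.

\begin{theorem}\label{nearest}
If $\T$ has accuracy $\beta$, then
$$c_0\,\beta^{14}\,I(\T)\ \leq\ \inf_{P'}d_H^2(P,P')\ \leq\ 4I(\T),$$
where $c_0=1/20000$ and $P'$ ranges over the pattern distributions of all binary trees on $X$ with a different topology and any branch lengths.
\end{theorem}

Call a set $S\neq X$ a \emph{false union} if it is the union of two disjoint clades $A,A'$ of $\T$ but is not itself a clade. Since $A'$ is a proper subset of $X\setminus A$, the two clades are joined by a path of interior vertices $u_1,\ldots,u_r$, with $A$ a branch at $u_1$ and $A'$ a branch at $u_r$. Here $r\geq2$, for otherwise $S$ would be a clade. The remaining leaves form one branch $B_j$ at each $u_j$. We call $u_1u_2$ the \emph{first edge} of $S$, for this choice of $A$ and $A'$.

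\begin{proposition}\label{key}
Suppose that $\T$ has accuracy $\beta$, and let $S$ be a false union with first edge $e$. Let $P'$ be the pattern distribution of any tree that has $S$ as a clade, with any change probabilities in $[0,\frac12]$. Then $d_H^2(P,P')\geq c_0\beta^{14}I_e$.
\end{proposition}

\begin{proof}
Put $d=d_H(P,P')$. We may assume that $d\leq\beta^2/4$, since otherwise the claim is immediate. The symbols $\PP$ and $\EE$ refer to $\T$. Write $\chi=(a,b)$ with $a=\chi_S$ and $b=\chi_{X\setminus S}$, and let $z=(z_1,\ldots,z_r)$ be the states at $u_1,\ldots,u_r$. Given $z$, the patterns on $A,A',B_1,\ldots,B_r$ are independent.

Under $P'$, the patterns $a$ and $b$ are independent given the state of a vertex that separates them. By (\ref{bayes}), there are odd functions $M_1,M_2$ with
\begin{equation}\label{rank}
P'(a,b)=P'(a)P'(b)\big(1+M_1(a)M_2(b)\big).
\end{equation}
We will construct a statistic whose mean is of order $I_e$ under $P$, but is forced by (\ref{rank}) to be $O(d^2)$ under $P'$.

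\smallskip
\emph{Step 1: the length of the path.} Let $\tau_*=\PP(z_1\neq z_r)$, so that $\tau_e\leq\tau_*$. For a distribution $Q$, consider
$$Q(g_Ag_{B_1})\,Q(g_{A'}g_{B_r})-Q(g_Ag_{B_r})\,Q(g_{A'}g_{B_1}).$$
Odd functions have mean zero, so (\ref{rank}) shows that this vanishes for $Q=P'$. For $Q=P$ it equals $\beta^4(1-(1-2\tau_*)^2)\geq2\beta^4\tau_*$. By (\ref{hell1}), each of the four means differs by at most $2d$ between $P$ and $P'$. Hence
\begin{equation}\label{short}
\tau_*\leq4\beta^{-4}d .
\end{equation}

\smallskip
\emph{Step 2: the statistic.} Let $\psi(\chi)=\PP(z_1=+1,z_2=-1\mid\chi)$ and $J=P(\psi^2)$. Since $\pi_e(\chi)=\psi(\chi)+\psi(-\chi)$, we have $I_e\leq4J$. Let $M$ and $M'$ be the conditional means of $z_1$ and $z_2$ given the leaves on their own sides of $e$. By (\ref{bayes}),
$$\psi=\frac{\tau_e(1+M)(1-M')}{2(1+\theta_eMM')},$$
which increases with $M$ and decreases with $M'$. So $\psi$ is non-decreasing in the states in $A$ and $B_1$, and non-increasing in those in $A'$ and $B_2$.

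Assign the target state $t_K=+1$ to the branches $K=A,B_1$, and $t_K=-1$ to $K=A',B_2$. Let $E_K^t$ be the operator that averages a function over $\chi_K$, using the distribution of $\chi_K$ given state $t$ at the vertex where $K$ meets the path. The function $\xi_K=\frac12(1-t_Kg_K/\beta)$ satisfies
$$|\xi_K|\leq\beta^{-1},\qquad E_K^{t_K}\xi_K=0,\qquad E_K^{-t_K}\xi_K=1.$$
The operators $O_K={\rm Id}-\xi_KE_K^{-t_K}$ act on different variables, so they commute, and
\begin{equation}\label{centre}
E_K^{t_K}O_K=E_K^{t_K},\qquad E_K^{-t_K}O_K=0 .
\end{equation}
Define
$$F=O_AO_{B_1}O_{A'}O_{B_2}\,\psi .$$
By (\ref{centre}), $\EE[F\mid z]$ equals $\EE[\psi\mid z]$ when $z_1=+1$ and $z_2=z_r=-1$, and is zero otherwise. Moreover, $J=\EE[\psi\,\mathbf 1\{z_1=+1,z_2=-1\}]$ and $\PP(z_1\neq z_2,\ z_2\neq z_r)\leq\tau_*^2$. Therefore
\begin{equation}\label{signal}
P(F)\geq J-\tau_*^2 .
\end{equation}

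Expanding the product writes $F$ as a sum of sixteen terms $\pm\psi_U\prod_{K\in U}\xi_K$. Here $U$ is a subset of the four branches, and $\psi_U$ is obtained from $\psi$ by applying $E_K^{-t_K}$ for each $K\in U$. By Jensen's inequality, $\EE[\psi_U^2\mid z]$ is at most the mean of $\psi^2$ when each $K\in U$ is generated from the state $-t_K$ and all other branches are generated from $z$. By the monotonicity of $\psi$ and the coupling in Section~2, this is at most $\EE[\psi^2\mid z]$. Thus $P(\psi_U^2)\leq J$, and so
\begin{equation}\label{noise}
\|F\|_\infty\leq16\beta^{-4},\qquad \sqrt{P(F^2)}\leq16\beta^{-4}\sqrt J .
\end{equation}

\smallskip
\emph{Step 3: its mean on the incorrect tree.} For $j=0,1$, define signed measures
$$\alpha_j(a)=\sum_bP'(a,b)\,g_{B_1}(b)^j,\qquad \gamma_j(b)=\sum_aP'(a,b)\,g_A(a)^j,$$
and let $\rho=P'(g_Ag_{B_1})\geq\beta^2-2d\geq\beta^2/2$. Substituting (\ref{rank}) into these definitions shows that
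\begin{equation}\label{factor}
P'(a,b)=\alpha_0(a)\gamma_0(b)+\rho^{-1}\alpha_1(a)\gamma_1(b).
\end{equation}
We compare these measures with
$$\alpha_j^\circ(a)=\EE\big[g_{B_1}^j\mathbf 1\{\chi_S=a,\ z_1=z_r\}\big],\quad
\gamma_j^\circ(b)=\EE\big[g_A^j\mathbf 1\{\chi_{X\setminus S}=b,\ z_1=z_2\}\big].$$
Both $\|\alpha_j-\alpha_j^\circ\|_1$ and $\|\gamma_j-\gamma_j^\circ\|_1$ are at most $2d+\tau_*\leq6\beta^{-4}d$.

By conditional independence, $\alpha_j^\circ$ is a linear combination of the distributions of $\chi_S$ given values of $z$ with $z_1=z_r$. For such a $z$, one of $A,A'$ is not generated from its target state. So (\ref{centre}) gives $\sum_aF(a,b)\alpha_j^\circ(a)=0$ for every $b$. The same argument with $B_1,B_2$ gives $\sum_bF(a,b)\gamma_j^\circ(b)=0$ for every $a$. When computing $P'(F)$ from (\ref{factor}), we may therefore replace $\alpha_j$ by $\alpha_j-\alpha_j^\circ$ and $\gamma_j$ by $\gamma_j-\gamma_j^\circ$. This yields
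\begin{equation}\label{null}
|P'(F)|\leq16\beta^{-4}(1+2\beta^{-2})(6\beta^{-4}d)^2\leq1728\,\beta^{-14}d^2 .
\end{equation}

\smallskip
\emph{Step 4: comparison.} Inserting (\ref{short}), (\ref{signal}), (\ref{noise}) and (\ref{null}) into (\ref{hell2}) gives
$$J\leq32\beta^{-4}d\sqrt J+1760\,\beta^{-14}d^2\leq\tfrac12J+2272\,\beta^{-14}d^2 .$$
Hence $I_e\leq4J\leq18176\,\beta^{-14}d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nearest}]
The upper bound follows from Lemma~\ref{collapse}, because $P_0$ is a limit of distributions on another topology. For the lower bound, take a binary tree with a different topology, and let $S$ be minimal among its clades that are not clades of $\T$. Then $S$ is not a singleton, so it is the union of two smaller disjoint clades of that tree. By minimality, both are clades of $\T$. Thus $S$ is a false union, and Proposition~\ref{key} applies.
\end{proof}

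\section{The number of taxa that matter}

A union bound over all trees would turn Theorem~\ref{nearest} into a sequence length bound, but at the cost of a factor $n$. The next result removes this factor and answers our second question.

\begin{theorem}\label{few}
Let $\Delta>0$ and $0<\delta\leq\frac12$. There is a constant $C=C(\Delta,\delta)$ such that, for every interior edge $e$ of every binary tree of diameter at most $\Delta$, some set $Y$ of leaves satisfies
$$|Y|\leq C\Big(\log\frac1{\tau_e}\Big)^{1+\delta}\qquad\text{and}\qquad I_e(Y)\geq(1-\delta)I_e .$$
\end{theorem}

We delete leaves one at a time. Throughout this section, $e=uv$ and
$$\ell=\log(1/\tau_e)>\log2,\quad \beta=\exp(-2\Delta),\quad\lambda_*=\beta^2/2,\quad\zeta=\exp(-\lambda_*).$$
Let $Y$ be the current set of leaves, which meets both sides of $e$. Take the subtree spanned by $u$ and the leaves of $Y$ on its side of $e$. Root it at $u$, and suppress every vertex other than $u$ that has just one child. The \emph{stem} of a vertex $w$ is the edge to its parent, or $e$ if $w=u$. Let $\theta_w$ be the $\theta$-value of the stem, and let $M_w$ be the conditional mean of $\sigma_w$ given the leaves below $w$. Put
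$$\eta_w=\sqrt{1-\theta_w^2},\qquad Z_w=\EE\sqrt{1-M_w^2},\qquad Z'_w=\EE\sqrt{1-\theta_w^2M_w^2}.$$
A tilde marks the same quantities, on the same rooted tree, when one leaf $i$ is no longer observed. Then $\tilde M_w$ is a conditional expectation of $M_w$, and so $\EE\,G(\tilde M_w)\leq\EE\,G(M_w)$ for convex $G$. For any leaf $i'$ below $w$ we also have
\begin{equation}\label{strong}
\theta_w\EE|M_w|\geq\theta_w\EE[M_w\sigma_{i'}]=\theta_w\EE[\sigma_w\sigma_{i'}]\geq\beta .
\end{equation}

The first lemma collects properties of the Bhattacharyya coefficient $Z_w$; compare \cite{ACGP}.

\begin{lemma}\label{bhat}\mbox{}
\begin{enumerate}
\item If $w$ is not a leaf, then $Z_w$ is the product of $Z'_{w'}$ over the children $w'$ of $w$. The same holds with tildes.
\item $\max\{Z_w,\eta_w\}\leq Z'_w\leq\min\{Z_w+\eta_w,\ \zeta\}$.
\item $\tilde Z'_w-Z'_w\leq\tilde Z_w-Z_w$.
\end{enumerate}
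\end{lemma}
\begin{proof}
By (\ref{bayes}), $Z_w=\sum\sqrt{\PP(\cdot\mid\sigma_w=+1)\PP(\cdot\mid\sigma_w=-1)}$, summed over the patterns below $w$. Similarly, $Z'_w$ is this sum with the conditioning at the upper end of the stem. Conditional independence gives Part (1).

In Part (2), Jensen's inequality and (\ref{strong}) give $Z'_w\leq\sqrt{1-\beta^2}\leq\zeta$. The other inequalities hold before taking expectations. Part (3) holds because $\sqrt{1-t^2}-\sqrt{1-\theta_w^2t^2}$ is concave on $[-1,1]$.
\end{proof}

The next lemma bounds the \emph{relative} loss of information in terms of the change at any single vertex.

\begin{lemma}\label{loss}
For every vertex $w$ on the path from $i$ to $u$,
$$I_e(Y)-I_e(Y\setminus\{i\})\ \leq\ \frac{8\,(Z'_w)^2(\tilde Z_w-Z_w)}{\beta^3\eta_w^3}\;I_e(Y).$$
\end{lemma}
\begin{proof}
We drop the subscript $w$ from $M,\theta,\eta,Z,Z'$. Let $\omega$ be the pattern at the leaves of $Y$ that are not below $w$. Put $\nu=\EE[\sigma_w\mid\omega]$ and $\nu_1=\EE[\sigma_w\mid\omega,H_e]$, and note that $|\nu|\leq\theta$. The pattern below $w$ is independent of $(\omega,H_e)$ given $\sigma_w$. So, by (\ref{bayes}),
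$$I_e(Y)=\sum_\omega\frac{\PP(\omega,H_e)^2}{\PP(\omega)}\;\EE\,\frac{(1+\nu_1M)^2}{1+\nu M},$$
where the expectation is over the unconditional distribution of $M$, with $\omega$ fixed. That distribution is symmetric, so the expectation equals
$$1+(\nu_1-\nu)^2\,\EE\,\phi(M),\qquad\text{where }\ \phi(t)=\frac{t^2}{1-\nu^2t^2}.$$
The same formula with $\tilde M$ gives $I_e(Y\setminus\{i\})$. It therefore suffices to bound the relative decrease of $\EE\,\phi(M)$ for each $|\nu|\leq\theta$.

Since $1-\nu^2t^2\geq\max\{1-\nu^2,1-t^2\}$ and $1/\phi(1)=1-\nu^2\geq\eta^2$, we have
$$\phi''(t)=\frac{2+6\nu^2t^2}{(1-\nu^2t^2)^3}\leq\frac{8\phi(1)}{\eta}\,(1-t^2)^{-3/2}.$$
Hence $\phi(t)+8\phi(1)\eta^{-1}\sqrt{1-t^2}$ is concave, which gives
\begin{equation}\label{num}
\EE\,\phi(M)-\EE\,\phi(\tilde M)\leq8\phi(1)\,\eta^{-1}(\tilde Z-Z).
\end{equation}

Now put $V=\sqrt{1-\theta^2M^2}$. The ratio $(1-\nu^2)/(1-\nu^2t^2)$ is non-increasing in $\nu^2$, so $\phi(M)\geq\phi(1)\eta^2M^2/V^2$. By (\ref{strong}) and H\"older's inequality,
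$$\beta\leq\EE|M|^{2/3}\leq\big(\EE[M^2/V^2]\big)^{1/3}(\EE V)^{2/3}.$$
As $\EE V=Z'$, it follows that $\EE\,\phi(M)\geq\phi(1)\eta^2\beta^3/(Z')^2$. Dividing (\ref{num}) by this bound completes the proof.
\end{proof}

It remains to find a leaf and a vertex for which this loss is small.

\begin{lemma}\label{delete}
For each $\kappa\geq2$ there is a constant $C=C(\Delta,\kappa)$ with the following property. If $Y$ has $m>C\ell$ leaves on the side of $u$, then one of these leaves, $i$, satisfies
$$I_e(Y)-I_e(Y\setminus\{i\})\leq C\ell^3(\ell/m)^{\kappa/2}\,I_e(Y).$$
\end{lemma}
\begin{proof}
The constants $C_1,C_2,\ldots$ below depend only on $\Delta$ and $\kappa$. Let $m_w$ be the number of leaves below $w$, and put $\lambda_w=\log(1/Z'_w)\geq\lambda_*$. Starting at $u$, repeatedly move to a child with the largest value of $m_w/\lambda_w$, until a leaf $i$ is reached. Number this path $i=w_0,w_1,\ldots,w_h=u$, and use the subscript $j$ for $w_j$.

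Put $\Pi_0=1$. For $j\geq1$, let $\Pi_j$ be $\Pi_{j-1}$ times the value of $Z'$ at the child of $w_j$ that is off the path. If there is no such child, which can happen only for $j=h$, let $\Pi_j=\Pi_{j-1}$. Parts (1) and (3) of Lemma~\ref{bhat} give, by induction,
\begin{equation}\label{damp}
\tilde Z_j-Z_j\leq\Pi_j .
\end{equation}
Set $R_j=Z'_j/\Pi_j$ and $\mu_j=\log R_j$. For $j\geq1$ we have $Z_j/\Pi_j=R_{j-1}$. Part (2) of the lemma therefore gives
\begin{equation}\label{R}
R_0=\eta_0,\qquad R_{j-1}\leq R_j\leq R_{j-1}+\eta_j/\Pi_j .
\end{equation}
Also $Z'_h\geq\eta_h\geq\tau_e$, so that $\lambda_h\leq\ell$.

\smallskip
\emph{Few indices have $\lambda_j<\kappa$.} We have $Z'_0=\eta_0$, and $Z'_j\leq\eta_j+\zeta Z'_{j-1}$ for $1\leq j<h$. Each $\eta_j^2$ is at most four times the length of the corresponding stem. The triangle inequality for the Euclidean norm now gives
$$\sum_{j<h}(Z'_j)^2\leq(1-\zeta)^{-2}\sum_{j<h}\eta_j^2\leq4\Delta(1-\zeta)^{-2}.$$
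Since $\lambda_j<\kappa$ means that $Z'_j>\exp(-\kappa)$, at most $C_1$ indices have this property.

\smallskip
\emph{The ratio $R_h$ is large.} For $j\geq1$, the values of $\lambda$ at the children of $w_j$ add up to $\log(1/Z_j)=\lambda_j+\mu_j-\mu_{j-1}$. Our choice of child thus ensures that
$$\frac{m_j}{\lambda_j+\mu_j-\mu_{j-1}}\leq\frac{m_{j-1}}{\lambda_{j-1}},$$
or equivalently,
\begin{equation}\label{integral}
\log\frac{m_j}{\lambda_j}-\log\frac{m_{j-1}}{\lambda_{j-1}}\leq\int_{\mu_{j-1}}^{\mu_j}\frac{dt}{\lambda_j+\mu_j-t}.
\end{equation}
The denominator is at least $\lambda_j$. It is also at least $-t$, because $\lambda_j+\mu_j=\log(1/\Pi_j)\geq0$. The range of $t$ on which it is less than $\kappa$ is empty unless $\lambda_j<\kappa$, and in that case contributes at most $\log(\kappa/\lambda_*)$ to the integral. Summing (\ref{integral}), with $m_0=1$ and $\mu_0=-\lambda_0$, we obtain
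$$\log\frac{m}{\lambda_h}\leq-\log\lambda_0+\int_{-\lambda_0}^{\mu_h}\frac{dt}{\max\{\kappa,-t\}}+C_1\log\frac{\kappa}{\lambda_*}.$$
The negative values of $t$ contribute at most $1+\max\{0,\log(\lambda_0/\kappa)\}$ to this integral. Since $\lambda_0\geq\lambda_*$, the right-hand side is at most $\log C_2+\max\{0,\mu_h\}/\kappa$. Recalling that $\lambda_h\leq\ell$, we conclude that for $m>C_2\ell$,
\begin{equation}\label{big}
R_h\geq\Big(\frac{m}{C_2\ell}\Big)^\kappa>1 .
\end{equation}

\smallskip
\emph{The choice of vertex.} By (\ref{R}), some index $j$ has $\eta_j/\Pi_j\geq R_h/(h+1)$, and $R_j\leq R_h$. By Lemma~\ref{loss} at $w_j$ and (\ref{damp}), the relative loss is at most
$$\frac{8}{\beta^3}\,\frac{R_j^2}{(\eta_j/\Pi_j)^3}\leq\frac{8(h+1)^3}{\beta^3R_h}.$$
Finally, $\zeta^{h-1}\geq\Pi_h\geq\exp(-\ell)/R_h$, and so $h+1\leq C_3(\ell+\log R_h)$. The relative loss is thus at most $C_4\ell^3R_h^{-1/2}$, and (\ref{big}) gives the result.
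\end{proof}

\begin{proof}[Proof of Theorem~\ref{few}]
Take $\kappa=2+8/\delta$ and $N=\lceil C'\ell^{1+\delta}\rceil$, where $C'$ is large. Starting from $Y=X$, apply Lemma~\ref{delete} repeatedly until at most $N$ leaves remain on the side of $u$. The relative losses add up to at most
$$C\ell^{4+4/\delta}\sum_{m>N}m^{-1-4/\delta}\leq C\Big(\frac{\ell^{1+\delta}}{N}\Big)^{4/\delta},$$
which is at most $\delta/2$ for a suitable $C'=C'(\Delta,\delta)$. Now do the same on the side of $v$. At most $2N$ leaves remain, and they retain a fraction at least $1-\delta$ of $I_e$.
\end{proof}

\section{An upper bound: The performance of likelihood on subsets of taxa}

We can now match Theorem~\ref{lower} up to logarithmic factors.

\begin{theorem}\label{upper}
There is a reliable method, whose only inputs are the sequences and $\epsilon$, with the following property. For all $\Delta>0$ and $0<\delta\leq\frac12$ there is a constant $C=C(\Delta,\delta)$ such that the method resolves every binary tree $\T$ of diameter at most $\Delta$ whenever
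\begin{equation}\label{enough}
k\geq\frac CI\left[\Big(\log\frac1I\Big)^{1+\delta}\log\frac nI+\log\frac1\epsilon\right],
\end{equation}
where $I=I(\T)$. The same statement holds for resolving an interior edge $e$, with $I=I_e$.
\end{theorem}

We first describe the method. A \emph{grid tree} on a set $Y$ of at least four taxa is a binary tree on $Y$ whose change probabilities lie in $\{j/(4kn):1\leq j\leq2kn\}$. We use the same letter for a grid tree and for its pattern distribution. For a distribution $Q$ of patterns on $Y$, let $\LL(Q)$ be the log-likelihood of the sequences of the taxa in $Y$. Put
$$\Lambda_m=1+2\log(1/\epsilon)+10\,m\log(2kn).$$
A set $S\subset X$ is \emph{rejected} if there is a set $Y$ that meets both $S$ and $X\setminus S$, and a grid tree $Q$ on $Y$, such that
$$\LL(Q)>\LL(Q')+\Lambda_{|Y|}$$
for every grid tree $Q'$ on $Y$ that has $S\cap Y$ as a clade.

To resolve the tree, start with the family of all singletons. Whenever two disjoint members have a union that is different from $X$ and is not rejected, add that union to the family. Decline if the family ever has more than $4n-6$ members. Otherwise, once no more sets can be added, return the binary tree whose clades are exactly the members of the family, and decline if there is none.

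To resolve an edge surrounded by the clades $A_1,\ldots,A_4$, test the sets $A_1\cup A_2$, $A_1\cup A_3$ and $A_1\cup A_4$. If exactly one is not rejected, return the corresponding pairing, and otherwise decline.

For the analysis, let $Q_Y$ be the grid tree obtained from $\T|Y$ by rounding each change probability upwards.

\begin{lemma}\label{like}
For any binary tree $\T$, the following holds with probability at least $1-\epsilon$. For every $Y$ and every grid tree $Q$ on $Y$,
\begin{equation}\label{uniform}
\LL(Q)\leq\LL(Q_Y)+\Lambda_{|Y|}-k\,d_H^2(P_Y,Q).
\end{equation}
\end{lemma}
\begin{proof}
Rounding $\tau$ up to $\tau'$ gives $(1-\tau)/(1-\tau')\leq1+1/(2kn)$. There are fewer than $2n$ edges, so comparing the probabilities of each set of changes shows that $P_Y\leq\exp(1/k)\,Q_Y$ pointwise. Hence $\LL(P_Y)\leq\LL(Q_Y)+1$.

For a fixed $Q$, with $d=d_H(P_Y,Q)$ and $m=|Y|$, we have
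$$\EE\exp\big(\tfrac12[\LL(Q)-\LL(P_Y)]\big)=(1-d^2/2)^k\leq\exp(-kd^2/2).$$
By Markov's inequality, $\LL(Q)-\LL(P_Y)$ exceeds $\Lambda_m-1-kd^2$ with probability at most $\epsilon(2kn)^{-5m}$. The number of pairs $(Y,Q)$ with $|Y|=m$ is at most $n^m(2m)^m(2kn)^{2m}\leq(2kn)^{4m}$. Summing over these pairs and over $m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Assume that (\ref{uniform}) holds for all $Y$ and $Q$. If $S$ is a clade of $\T$ and $Y$ meets both $S$ and its complement, then $S\cap Y$ is a clade of $Q_Y$. So (\ref{uniform}) shows that no clade of $\T$ is rejected. Every clade other than a singleton is the union of two smaller disjoint clades. Hence a completed family contains all $4n-6$ clades of $\T$, and any tree that is returned is correct. Likewise, any pairing that is returned is correct. This proves reliability, with no assumption on the diameter.

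Now suppose that the diameter is at most $\Delta$. Let $S=A\cup A'$ be a false union whose first edge $e$ has $I_e\geq I$. Take the set given by Theorem~\ref{few} for $e$, and add one leaf from each of $A$, $A'$, $B_1$ and $B_2$. Since $\tau_e\geq I_e\geq I$, the resulting set $Y$ satisfies
$$|Y|\leq C_1(\log(1/I))^{1+\delta},\qquad I_e(Y)\geq I/2,$$
where $C_1$ depends only on $\Delta$ and $\delta$.

In $\T|Y$, the set $S\cap Y$ is a false union with first edge $e$. By Proposition~\ref{key}, every grid tree $Q'$ on $Y$ with the clade $S\cap Y$ has $d_H^2(P_Y,Q')\geq c_1I$, where $c_1=\frac12c_0\exp(-28\Delta)$. By (\ref{uniform}), the tree $Q_Y$ then causes $S$ to be rejected, provided that $c_1kI>2\Lambda_{|Y|}$. On writing $\log(2kn)=\log(kI)+\log(2n/I)$, we see that this follows from (\ref{enough}) when $C$ is large enough.

With $I=I(\T)$, every false union is therefore rejected. The family never acquires a member that is not a clade, and the method returns $\T$. In the problem of resolving $e$, the two incorrect sets are false unions with first edge $e$, so the argument applies with $I=I_e$.
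\end{proof}

\subsection{Remarks}
\begin{itemize}
\item
If $f$ is the least length of an interior edge, then on trees of bounded diameter $1/I(\T)$ lies between constant multiples of $1/f$ and $1/f^2$. Apart from logarithmic factors, Theorem~\ref{upper} is thus never worse than the bound of \cite{ESSW}, and it can be as small as the square root of that bound.

\item
The proof of Theorem~\ref{lower} uses only the difficulty of telling $P$ from $P_0$ when both are known. For every tree of bounded diameter, finding the tree therefore needs only logarithmic factors more data than confirming it. Whether testing is easier than finding was asked in \cite{SSM}.

\item
Let $\mathcal F_e$ be the Fisher information for $\tau_e$ when everything else is known. The score is $(\pi_e-\tau_e)/(\tau_e(1-\tau_e))$, and so $I_e=\tau_e^2+\tau_e^2(1-\tau_e)^2\mathcal F_e$. Information about branch lengths was proposed as a design criterion by Goldman \cite{Gol}. Our results show that it also governs the recovery of an unknown topology.

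\item
For given $\Delta$ and $\delta$, the proof uses only sets $Y$ of size $N=O((\log k)^{1+\delta})$. Restricted to such sets, the method takes time $(kn)^{O(N)}$, which is quasi-polynomial. We have not optimised the constants, and the one in Theorem~\ref{few} grows very quickly with $\Delta$.

\item
Theorem~\ref{nearest} also covers deep trees. If all branch lengths are at most $g<\frac14\log2$, then the ancestral reconstruction bounds of \cite{EKPS} give an accuracy $\beta>0$ that depends only on $g$.
\end{itemize}

\section{Bounds in terms of relative branch lengths}

Choosing a faster or slower gene multiplies all branch lengths by a common factor. Following \cite{FS}, we now fix their ratios and ask what the best rate can achieve. Let $p\geq1$, and consider a binary tree in which every terminal edge has length $px$, a given interior edge $e$ has length $x$, and every other interior edge has length at most $x$. Let $s\geq2$ be the number of taxa on the smaller side of $e$. The tree of \cite{FS} has $n=4$ and $s=2$.

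\begin{theorem}\label{ratio}
For every $x>0$, a reliable method that resolves $e$ needs
$$k\geq c_s(1-2\epsilon)^2\,p^{s/(s-1)}$$
sites, where $c_s>0$ depends only on $s$. Conversely, if $x=p^{-s/(s-1)}$, then some reliable method resolves $e$ whenever $k\geq C_n\,\epsilon^{-1}p^{s/(s-1)}$, where $C_n$ depends only on $n$.
\end{theorem}

\begin{proof}
Put $x_0=p^{-s/(s-1)}$, so that $(px_0)^s=x_0$. Let $P_1$ be the distribution of $\chi$ given $H_e$. It is obtained from $P_0$ by reversing the states of the $s$ taxa. Reversing one leaf state alters the probability of a pattern by a factor of at most $\coth(px)$. Hence
\begin{equation}\label{coth}
\coth(px)^{-s}\leq P_1/P_0\leq\coth(px)^s .
\end{equation}
Since $\pi_e\leq2\tau_eP_1/P_0$ and $\tau_e\leq x$, equation (\ref{info}) gives
\begin{equation}\label{Iratio}
I_e\leq\min\{x,\ 2x^2\coth(px)^s\}.
\end{equation}

Suppose that $px\leq1$. Then $\coth(px)\leq2/(px)$, and so $I_e\leq\min\{x,\,2^{s+1}x^{2-s}p^{-s}\}$. Using the first term when $x\leq x_0$ and the second when $x\geq x_0$ gives $I_e\leq2^{s+1}x_0$, and Theorem~\ref{lower} applies.

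Suppose instead that $px>1$. As $P-P_0=\tau_e(P_1-P_0)$, inequalities (\ref{hell1}) and (\ref{coth}) give
$$d_H^2(P,P_0)\leq x^2(\coth(px)^s-1)^2\leq p^{-2}\sup_{y\geq1}\,y^2(\coth(y)^s-1)^2 .$$
The supremum is finite and $p^{-2}\leq x_0$, so (\ref{twopoint}) completes the lower bound.

Now take $x=x_0$. Then $px\leq1$, the diameter is at most $n$, and $\tau_e\geq x/3$. Let $\mathcal A$ be the event that the leaves on one side of $e$ all have one state and the remaining leaves all have the other. It occurs if $e$ is the only edge with a change, so $\PP(\mathcal A\cap H_e)\geq4^{-n}\tau_e$. It requires either a change on an interior edge or changes on all the terminal edges on one side, so $\PP(\mathcal A)\leq nx+2(px)^s=(n+2)x$. By (\ref{event}), $I_e\geq c'_nx_0$ for a positive constant $c'_n$.

With constants allowed to depend on $n$, a simpler method avoids the logarithms of Theorem~\ref{upper}. By (\ref{hell1}), the empirical pattern distribution $\hat P$ has $\EE\,d_H^2(P,\hat P)\leq2^n/k$. Thus $d_H(P,\hat P)\leq d_0:=\sqrt{2^n/(k\epsilon)}$ with probability at least $1-\epsilon$. Return a pairing if it is the only one displayed by a tree within distance $d_0$ of $\hat P$, and otherwise decline. This method is reliable. By Proposition~\ref{key}, it resolves $e$ once $4d_0^2<c_0\exp(-28n)I_e$.
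\end{proof}

Three lineages on each side of the edge already reduce $p^2$ to $p^{3/2}$. For fixed $s\geq3$ the gain calls for a slow gene, with terminal branch lengths of order $p^{-1/(s-1)}$. With logarithmically many taxa, order $p$ can be approached without slowing the gene. The same example shows that the exponent in Theorem~\ref{few} cannot be taken below $1$.

\begin{proposition}\label{logtaxa}
In the tree above, let $px=1$, and let the interior edges other than $e$ have total length at most $\tau_e/8$. There is an absolute constant $C$ such that $I_e\geq1/(18p)$ whenever $s\geq C\log(2p)$. On the other hand, every set $Y$ of taxa has
$$I_e(Y)\leq2p^{-2}\coth(1)^{|Y|}.$$
\end{proposition}
\begin{proof}
The last inequality follows by the argument for (\ref{Iratio}), applied to $\chi_Y$. For the first, note that $\tau_e\geq1/(3p)$. The probability of a change on some interior edge other than $e$ is at most $\tau_e/8$. For large $C$, Hoeffding's inequality shows that, on each side of $e$, the probability that at least half of the terminal edges carry a change is at most $\tau_e/8$. So, except with probability $\tau_e/2$, the majority states on the two sides are the states at the two ends of $e$. Let $\mathcal A$ be the event that the two majorities differ. Then $\PP(\mathcal A\cap H_e)\geq\tau_e/2$ and $\PP(\mathcal A)\leq3\tau_e/2$, and (\ref{event}) gives $I_e\geq\tau_e/6$.
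\end{proof}

By Theorems~\ref{lower} and~\ref{upper}, this divergence can be resolved from $p$ sites, up to factors polylogarithmic in $n$ and $p$, whereas any fixed sample of $o(\log p)$ of its taxa needs $p^{2-o(1)}$ sites.

\section{Concluding remarks}

For a gene that is not saturated, the difficulty of a radiation is captured by one number for each edge: the chance that a site changes there and that the change is traced back to the right place. Unknown branch lengths and the search among all topologies cost only logarithmic factors more. The same number sets the limits of taxon sampling. For an edge of small length $x$, extra taxa can lower the requirement from about $1/x^2$ sites to about $1/x$ but no further, and $(\log(1/x))^{1+o(1)}$ well-chosen taxa secure almost all of the information available.

Three limitations remain. The upper bound assumes a bounded diameter, and we do not know whether a bound on the accuracy $\beta$ would suffice, as it does in Theorem~\ref{nearest}. The method takes quasi-polynomial time, and we do not know whether polynomial time is possible with the same number of sites. Finally, Proposition~\ref{key} and Lemma~\ref{loss} use the monotonicity and symmetry of the two-state model. The definition of $I_e$ makes sense for any substitution process, and it is natural to ask whether (\ref{main}) holds for general reversible models and for models with rates across sites.

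\begin{thebibliography}{99}

\bibitem{ACGP} E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy, Stochastic block model entropy and broadcasting on trees with survey, \emph{Proc. 34th Conference on Learning Theory}, PMLR 134 (2021), 1--25.

\bibitem{AR} E. S. Allman and J. A. Rhodes, Phylogenetic ideals and varieties for the general Markov model, \emph{Adv. Appl. Math.} 40 (2008), 127--148.

\bibitem{CF} J. A. Cavender and J. Felsenstein, Invariants of phylogenies in a simple case with discrete states, \emph{J. Classification} 4 (1987), 57--71.

\bibitem{DMR} C. Daskalakis, E. Mossel and S. Roch, Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture, \emph{Probab. Theory Related Fields} 149 (2011), 149--189.

\bibitem{DMR2} C. Daskalakis, E. Mossel and S. Roch, Phylogenies without branch bounds: contracting the short, pruning the deep, \emph{SIAM J. Discrete Math.} 25 (2011), 872--893.

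\bibitem{ESSW} P. L. Erd\H{o}s, M. A. Steel, L. A. Sz\'ekely and T. Warnow, A few logs suffice to build (almost) all trees: Part II, \emph{Theoret. Comput. Sci.} 221 (1999), 77--118.

\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, \emph{Ann. Appl. Probab.} 10 (2000), 410--433.

\bibitem{FS} M. Fischer and M. Steel, Sequence length bounds for resolving a deep phylogenetic divergence, \emph{J. Theor. Biol.} 256 (2009), 247--252.

\bibitem{Gol} N. Goldman, Phylogenetic information and experimental design in molecular systematics, \emph{Proc. R. Soc. Lond. B} 265 (1998), 1779--1786.

\bibitem{Gray} A. Graybeal, Is it better to add taxa or characters to a difficult phylogenetic problem?, \emph{Syst. Biol.} 47 (1998), 9--17.

\bibitem{GMS} I. Gronau, S. Moran and S. Snir, Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges, \emph{Random Structures Algorithms} 40 (2012), 350--384.

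\bibitem{MS} I. Martyn and M. Steel, The impact and interplay of long and short branches on phylogenetic information content, \emph{J. Theor. Biol.} 314 (2012), 157--163.

\bibitem{MHR} R. Mihaescu, C. Hill and S. Rao, Fast phylogeny reconstruction through learning of ancestral sequences, \emph{Algorithmica} 66 (2013), 419--449.

\bibitem{Mos} E. Mossel, Phase transitions in phylogeny, \emph{Trans. Amer. Math. Soc.} 356 (2004), 2379--2404.

\bibitem{RS} S. Roch and A. Sly, Phase transition in the sample complexity of likelihood-based phylogeny inference, \emph{Probab. Theory Related Fields} 169 (2017), 3--62.

\bibitem{SL} M. Steel and C. Leuenberger, The optimal rate for resolving a near-polytomy in a phylogeny, \emph{J. Theor. Biol.} 420 (2017), 174--179.

\bibitem{SS} M. A. Steel and L. A. Sz\'ekely, Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications, \emph{SIAM J. Discrete Math.} 15 (2002), 562--575.

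\bibitem{SSM} M. Steel, L. Sz\'ekely and E. Mossel, Phylogenetic information complexity: is testing a tree easier than finding it?, \emph{J. Theor. Biol.} 258 (2009), 95--102.

\bibitem{TL} J. P. Townsend and C. Leuenberger, Taxon sampling and the optimal rates of evolution for phylogenetic inference, \emph{Syst. Biol.} 60 (2011), 358--365.

\bibitem{WS} W. H. Wong and X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, \emph{Ann. Statist.} 23 (1995), 339--362.

\end{thebibliography}

\end{document}
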